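# Oracle Inequality for Per-rater Empirical-Bayes Shrinkage: A Short Proof Without a Tail Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-rater calibration of a reward model shrinks each annotator's fitted slope toward the population slope, with a weight that depends on an estimated between-rater variance. Raj (2026) proved that a sample-split version of this estimator has risk at most $1+c/J$ times the oracle risk, plus an exponential remainder. Here $J$ is the number of raters, $M$ bounds their noise-to-signal ratios, and $c\le\frac{64}{3}(1+M)^2$. We give a shorter proof from an exact risk formula, Jensen's inequality and one Gaussian integration by parts. It uses no Taylor expansion and no concentration inequality. Under the same hypotheses, it **removes the remainder** and **halves the constant**.

## 1 Introduction and Related Work

Annotators who supply ratings for Reinforcement Learning from Human Feedback differ in how strongly their scores respond to a change in reward. The PEBS estimator of Raj (2026) fits one slope per annotator and pulls it toward the population slope by empirical-Bayes (EB) shrinkage (Morris, 1983). The best amount of shrinkage depends on the between-rater variance $\tau^2$, which has to be estimated. Theorem 1 of Raj (2026) bounds the cost of estimating it. In the model of §2, for $J\ge4$,

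$$
R_{\mathrm{EB}}\le\Bigl(1+\frac cJ\Bigr)R_{\mathrm{oracle}}
+2\max(1,M)\,\tau^2\exp\Bigl(-\frac{c_2(J-1)}{(1+M)^2}\Bigr),
\tag{1}
$$

where $c\le\frac{64}{3}(1+M)^2$ and $c_2>0$ is an absolute constant.

The original proof, the only earlier one we know, is local. It expands the risk to second order at $\tau^2$, bounds the curvature on $[\tau^2/2,\,3\tau^2/2]$, and compares that curvature with the oracle risk. It then treats underestimation and overestimation of $\tau^2$ separately and bounds their probability by the Hanson–Wright inequality. This last step produces the remainder in Eq. (1).

**Risk bounds for plug-in shrinkage.** Prasad and Rao (1990) give second-order asymptotic risk approximations for shrinkage with a moment estimate of the variance. Xie, Kou and Brown (2012), whose analysis Raj (2026) credits, prove asymptotic optimality for shrinkage tuned by an unbiased risk estimate. For equal noise variances, Ignatiadis and Wager (2019, Theorem 5) show that a truncated variance estimate from a separate fold of size $n$ adds $O(1/n)$ to the risk.

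**Sources of the technique.** Our tools are classical. Writing the excess risk as a squared error in the shrinkage weight goes back at least to Efron and Morris (1973), and the integration by parts is that of Stein (1981). The closest calculation is in the proof of Lemma 1 of Weinstein, Ma, Brown and Zhang (2018). They apply Stein's identity to the truncated reciprocal of a heteroskedastic sample variance, to prove minimaxity of a rule that shrinks all coordinates equally. Our test function is an affine transform of theirs. The short tail estimate in Appendix B is the lower-tail half of Lemma 1 of Laurent and Massart (2000), which we reprove.

**Contributions.** The simplification comes from averaging over raters before taking any expectation over the variance estimate. Jensen's inequality then replaces the $J$ noise variances by their mean. This mean is exactly what the moment estimator subtracts from the sample variance, so the two cancel, and one James–Stein-type expectation remains. The result is Theorem 1, which implies Eq. (1). As a supplement, Proposition 1 proves Eq. (1) when the auxiliary raters have noise variances of their own. In that setting a remainder is unavoidable.

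## 2 Method

### 2.1 Random-effects model

The pairs $(\alpha_j,\hat\alpha_j^{\mathrm{OLS}})$, $j=1,\dots,J$, of true and fitted slopes are independent, with

$$
\alpha_j\sim\mathcal N(\alpha_{\mathrm{pop}},\tau^2),\qquad
\hat\alpha_j^{\mathrm{OLS}}\mid\alpha_j\sim\mathcal N(\alpha_j,V_j),\qquad
0<V_j\le M\tau^2 .
$$

The mean $\alpha_{\mathrm{pop}}$ and the variances $V_j$ are known. For a candidate value $t\ge0$ of $\tau^2$, the shrunk slopes and their average risk are

$$
\hat\alpha_j(t)=\frac{t\,\hat\alpha_j^{\mathrm{OLS}}+V_j\,\alpha_{\mathrm{pop}}}{t+V_j},
\qquad
R(t)=\frac1J\sum_{j=1}^J\mathbb E\bigl[(\hat\alpha_j(t)-\alpha_j)^2\bigr].
$$

The oracle uses the true variance, so $R_{\mathrm{oracle}}=R(\tau^2)$.

### 2.2 Sample-split estimator

Let $X_1,\dots,X_J$ be the fitted slopes of an independent auxiliary cohort from the same model. They are independent, with $X_j\sim\mathcal N(\alpha_{\mathrm{pop}},\tau^2+V_j)$. As in Raj (2026, Appendix A, Step 1), the truncated method-of-moments estimate is

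$$
\hat\tau^2=\max(S-\bar V,\,0),\qquad
S=\frac1{J-1}\sum_{j=1}^J(X_j-\bar X)^2,\qquad
\bar V=\frac1J\sum_{j=1}^JV_j .
\tag{2}
$$

The EB estimator is $\hat\alpha_j(\hat\tau^2)$. Since the two cohorts are independent, its average risk is $R_{\mathrm{EB}}=\mathbb E[R(\hat\tau^2)]$.

## 3 Results

### 3.1 Oracle inequality without a remainder

**Theorem 1 (Multiplicative oracle inequality).** *In the model of §2, for every $J\ge4$,*

$$
\frac{R_{\mathrm{EB}}}{R_{\mathrm{oracle}}}
\;\le\;1+2(1+M)^2\Bigl(\frac1{J-1}+\frac1{J-3}\Bigr)
\;\le\;1+\frac{32(1+M)^2}{3J}.
\tag{3}
$$

*In particular, Eq. (1) holds with $c=\frac{32}{3}(1+M)^2$ and with any $c_2>0$.*

The proof is in Appendix A. *Numerical consequence:* Raj (2026) reports $J=1{,}394$ and $M\approx4$ for the PRISM corpus. At these values the first bound in Eq. (3) is about $1.072$, while Eq. (1) gives a factor of about $1.383$ plus its remainder.

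### 3.2 Unmatched auxiliary cohorts

Eq. (2) gives both cohorts the same noise variances. One could also let the auxiliary variances differ, subject only to the common upper bound. Eq. (1) holds under this broader reading too.

**Proposition 1 (Unmatched cohorts).** *Suppose the auxiliary cohort has $n+1\ge2$ raters with arbitrary known noise variances $V_k'\le M\tau^2$. Let $\hat\tau^2=\max(S-\bar V',0)$, where $S$ is the sample variance of their fitted slopes and $\bar V'$ is the mean of the $V_k'$. Then*

$$
R_{\mathrm{EB}}\le\Bigl(1+\frac{(1+M)^2}{n}\Bigr)R_{\mathrm{oracle}}
+\tau^2\exp\Bigl(-\frac{n}{16(1+M)^2}\Bigr).
\tag{4}
$$

*For $n=J-1\ge3$ this gives Eq. (1) with $c=\frac43(1+M)^2$ and $c_2=\frac1{16}$.*

The proof is in Appendix B. Theorem 1 does not depend on it.

## 4 Discussion

**What the proof no longer needs.** Table 1 compares the two arguments. Besides Jensen's inequality and diagonalization of a covariance matrix, Appendix A uses two facts. One is $\mathbb E[Zf(Z)]=\mathbb E[f'(Z)]$ for a standard normal $Z$, and the other is $\mathbb E[1/\chi_n^2]=1/(n-2)$.

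**Table 1. A bound valid for all $t\ge0$ makes localization unnecessary.**

| Task | Raj (2026) | Appendix A |
|---|---|---|
| Excess risk | Taylor expansion and a curvature bound on an interval | Algebraic identity |
| Averaging over raters | Maximize the ratio of curvature to risk | Jensen's inequality |
| Error of $\hat\tau^2$ | Variance of a quadratic form | One integration by parts |
| Risk when $\hat\tau^2$ is far from $\tau^2$ | Two monotonicity arguments | Not needed |
| Probability of that event | Hanson–Wright inequality | Not needed |

**When a remainder is necessary.** No purely multiplicative bound depending only on $J$ and $M$ holds for unmatched cohorts. Fix positive auxiliary variances, so that $p=\mathbb P(\hat\tau^2=0)>0$, and let all the target variances $V_j$ tend to zero. Then $R_{\mathrm{oracle}}\le\bar V\to0$, while $R_{\mathrm{EB}}\ge p\,R(0)=p\tau^2$. In the model of §2 this obstruction disappears, because $p=\mathbb P(S\le\bar V)$ tends to zero with $\bar V$.

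## 5 Limitations

**Estimator scope.** Like Eq. (1), our bounds assume Gaussian effects, a known population mean and an independent auxiliary cohort. They do not cover the deployed PEBS algorithm, which estimates $\tau^2$ and $\alpha_{\mathrm{pop}}$ from the raters being calibrated.

**Constants.** We chose each inequality for brevity and do not claim that the constants are optimal.

## Appendix A. Proof of Theorem 1 (multiplicative oracle inequality)

The proof has two steps: (i) reduce the excess risk to a single expectation, and (ii) bound that expectation by integrating by parts.

After shifting and rescaling the slopes, we may assume $\alpha_{\mathrm{pop}}=0$ and $\tau^2=1$. Put

$$
n=J-1,\qquad L=1+M,\qquad \mu=1+\bar V,\qquad Y=\hat\tau^2+\bar V=\max(S,\bar V).
$$

**Step 1: Reduction to one expectation.** The error of $\hat\alpha_j(t)$ is $(te_j-V_j\alpha_j)/(t+V_j)$, where $e_j=\hat\alpha_j^{\mathrm{OLS}}-\alpha_j\sim\mathcal N(0,V_j)$ is independent of $\alpha_j$. Its mean square is $V_j(t^2+V_j)/(t+V_j)^2$. Since $(t^2+v)(1+v)=(t+v)^2+v(t-1)^2$, we have for all $t\ge0$

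$$
R(1)=\frac1J\sum_j\frac{V_j}{1+V_j},\qquad
R(t)-R(1)=\frac1J\sum_j\frac{(t-1)^2}{1+V_j}\Bigl(\frac{V_j}{t+V_j}\Bigr)^2 .
\tag{5}
$$

The first formula gives $\bar V\le L\,R(1)$. In the second, the $j$-th term is at most $(t-1)^2\,V_j/(t+V_j)$, which is concave in $V_j$. By Jensen's inequality,

$$
R(t)-R(1)\le\bar V\,\frac{(t-1)^2}{t+\bar V}\le L\,R(1)\,\frac{(t-1)^2}{t+\bar V}.
$$

Setting $t=\hat\tau^2$ and taking expectations,

$$
\frac{R_{\mathrm{EB}}}{R_{\mathrm{oracle}}}\le1+L\;\mathbb E\Bigl[\frac{(Y-\mu)^2}{Y}\Bigr].
\tag{6}
$$

**Step 2: Integration by parts.** The quantity $nS$ is the squared norm of the projection of $(X_1,\dots,X_J)$ onto the $n$-dimensional space orthogonal to $(1,\dots,1)$. The covariance $\operatorname{diag}(1+V_j)$ lies between $I$ and $LI$, so the same holds for the covariance of the projection on that space. Diagonalizing it gives

$$
S=\frac1n\sum_{i=1}^n\lambda_iZ_i^2,\qquad 1\le\lambda_i\le L,\qquad \frac1n\sum_{i=1}^n\lambda_i=\mathbb E[S]=\mu,
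\tag{7}
$$

with independent standard normal $Z_i$. The last equality holds because $\mathbb E[nS]=(1-1/J)\sum_j(1+V_j)=n\mu$.

Let $g(s)=1-\mu/\max(s,\bar V)$. Then

$$
\frac{(Y-\mu)^2}{Y}=(Y-\mu)\,g(S)\le(S-\mu)\,g(S),
\tag{8}
$$

since either $Y=S$, or $Y>S$ and $g(S)=-1/\bar V<0$. The function $g$ is bounded and continuous, and for positive $s\ne\bar V$,

$$
0\le s\,g'(s)=\frac{1+\bar V}{s}\,\mathbf 1\{s>\bar V\}\le1+\frac1s .
\tag{9}
$$

Fix all coordinates except $Z_i$ and apply $\mathbb E[Zf(Z)]=\mathbb E[f'(Z)]$ to $f(Z_i)=Z_i\,g(S)$. This is valid because $f$ is continuous and piecewise smooth with bounded derivative. It gives

$$
\mathbb E\bigl[(Z_i^2-1)\,g(S)\bigr]=\frac{2\lambda_i}{n}\,\mathbb E\bigl[Z_i^2\,g'(S)\bigr]\le\frac{2L}{n}\,\mathbb E\bigl[Z_i^2\,g'(S)\bigr].
$$

Multiply by $\lambda_i/n$, sum over $i$, and use Eq. (9):

$$
\mathbb E\bigl[(S-\mu)\,g(S)\bigr]\le\frac{2L}{n}\,\mathbb E\bigl[S\,g'(S)\bigr]
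\le2L\Bigl(\frac1n+\mathbb E\Bigl[\frac1{nS}\Bigr]\Bigr)
\le2L\Bigl(\frac1n+\frac1{n-2}\Bigr).
$$

The last inequality holds because $nS\ge\sum_iZ_i^2\sim\chi_n^2$ and $\mathbb E[1/\chi_n^2]=1/(n-2)$ for $n\ge3$.

With Eqs. (6) and (8), this proves the first inequality in Eq. (3). The second follows from $\frac J{J-1}+\frac J{J-3}\le\frac43+4=\frac{16}{3}$ for $J\ge4$. $\square$

## Appendix B. Proof of Proposition 1 (unmatched cohorts)

Normalize as in Appendix A, keep $L=1+M$, and now put $\mu=1+\bar V'$. Eq. (5) is unchanged, and Eq. (7) holds for the auxiliary cohort by the same diagonalization. Thus

$$
\hat\tau^2=\max(1+D,\,0),\qquad D=S-\mu=\frac1n\sum_{i=1}^n\lambda_i(Z_i^2-1).
$$

We keep the lower cutoff $\tau^2/2$ of Raj (2026). No upper cutoff is needed.

**Step 1: Pointwise bound.** For $t\ge\frac12$ we have $(t+V_j)^2\ge4tV_j\ge2V_j$, so the $j$-th excess term in Eq. (5) is at most $\frac12(t-1)^2\,V_j/(1+V_j)$. For $0\le t<\frac12$ it is at most $1$. Since $|\hat\tau^2-1|\le|D|$,

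$$
R_{\mathrm{EB}}\le\Bigl(1+\tfrac12\mathbb E[D^2]\Bigr)R_{\mathrm{oracle}}+\mathbb P\bigl(D<-\tfrac12\bigr).
\tag{10}
$$

**Step 2: Variance and lower tail.** By independence, $\mathbb E[D^2]=2n^{-2}\sum_i\lambda_i^2\le2L^2/n$. For $x\ge0$, the inequality $\log(1+2x)\ge2x-2x^2$ gives

$$
\mathbb E\bigl[e^{-x(Z_i^2-1)}\bigr]=e^x(1+2x)^{-1/2}\le e^{x^2}.
$$

Take $x=\theta\lambda_i/n$ with $\theta=n/(4L^2)$. By Markov's inequality,

$$
\mathbb P\bigl(D<-\tfrac12\bigr)\le e^{-\theta/2}\,\mathbb E\bigl[e^{-\theta D}\bigr]\le e^{-\theta/2+\theta^2L^2/n}=e^{-n/(16L^2)}.
$$

Substituting both bounds into Eq. (10) and restoring the scale $\tau^2$ gives Eq. (4). For $n=J-1\ge3$ we have $1/n\le4/(3J)$, which yields Eq. (1) with the stated constants. $\square$
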